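\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}

\title{Beyond the interpolating limit: The discarded cavity root and a cubic law for $l_1$ penalized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Mitra's model of misparametrized sparse regression, the noise-free cavity equations for the $l_1$ penalty have two roots. One is discarded, since it calls for more active parameters than there are measurements. We ask what this root describes. It belongs to negative values of the regularization parameter $\lambda$, to which penalized regression has a natural continuation. For the $l_2$ penalty the optimal cost is analytic across $\lambda=0$. For the $l_1$ penalty with noise, we prove that interpolation is a third order phase transition: the continued cavity formula is in error by exactly the order $|\lambda|^3$. Without noise the transition is of first order. The retained root gives the length of the shortest dual certificate of exact recovery, and the discarded root bounds the length of the longest. This bound is never attained, but its error is of exact order $\mu_c-\mu$, where $\mu_c$ is the critical overparametrization. Both results come from a general theorem: Gordon's bound for Gaussian interval constraints stops being sharp as soon as it predicts more active constraints than unknowns. The theorem also shows that Gardner's capacity formula for the spherical perceptron fails at every negative margin $\kappa$, by an amount of order $|\kappa|^3$ near zero.
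\end{abstract}

\section{Introduction}

Mitra \cite{mitra} compared $l_2$ and $l_1$ penalized regression in a model (MiSpaR) with $m$ measurements, $n$ generative parameters and $p$ fitting parameters. The $l_1$ risk curves are obtained from cavity equations \cite{rms} for a threshold $\tau$, an effective noise level $\sigma_\xi$ and the fraction $\hat\rho$ of active parameters. With $\alpha=m/n$ and $\mu=p/m$, one of these equations is
\begin{equation}\label{cal}
\lambda=\alpha\tau\sigma_\xi(1-\mu\hat\rho).
\end{equation}
In the noise-free regime of perfect recovery, the equations have two roots $\tau_1<\tau_2$ as $\lambda\to0$. The smaller has $\mu\hat\rho>1$, that is, more than $m$ active parameters. It is rejected in \cite{mitra} for this reason, and the choice of $\tau_2$ produces the jump in $\hat\rho$ found there. Does the discarded root describe anything in the data? If so, how accurately?

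Eq.~\eqref{cal} suggests where to look, since $\mu\hat\rho>1$ means $\lambda<0$. Overparametrized ridge regression makes sense for slightly negative $\lambda$, and such values can even be optimal \cite{kobak}. The same continuation can be made for the $l_1$ penalty, but the problem is then non-convex. The rigorous theory of the cavity equations \cite{bm,toh,mm}, including its extensions to interpolation \cite{lw,kur}, concerns the convex side. Gordon's inequality \cite{gordon} still gives a one-sided bound on the other side. We show that this bound is not sharp there, and we determine the order of its error.

The closest earlier work is on the spherical perceptron with margin $\kappa$. Gardner's formula \cite{gardner} for its capacity is a theorem for $\kappa\ge0$ \cite{st}. Franz and Parisi \cite{fp} predicted replica symmetry breaking for all $\kappa<0$ and related it to the count of active constraints. Stojnic \cite{stojnic} gave an upper bound whose numerical value is below Gardner's for sufficiently negative $\kappa$. Montanari, Zhong and Zhou \cite{mzz} found the asymptotics as $\kappa\to-\infty$, and El Alaoui and Sellke \cite{es} gave an algorithm under a hypothesis on the Parisi measure. A recent preprint \cite{oai} gives a variational formula for the free energy at positive temperature. We are not aware of an earlier proof, for either model, of the order of the error near the boundary of convexity.

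Several ingredients of the proof are borrowed. Conditioning on an iterative solution of the cavity equations is due to Bolthausen \cite{bolt}, and Celentano \cite{cel} applied a Gaussian comparison inequality after such conditioning. Using Gordon's inequality at the scale of large deviations is the idea behind \cite{stojnic}. Our construction of solutions is a version of the first stage of the algorithm in \cite{es}. The main new step is the matching obstruction, Theorem~\ref{obs}. Its role is similar to that of Toninelli's theorem \cite{ton} for the Sherrington--Kirkpatrick model.

\subsection{Summary of Results}
\begin{enumerate}
\item With noise, a solution of the $l_1$ cavity equations gives the correct value of the dual problem at the corresponding radius if and only if $\mu\hat\rho\le1$. Thus the counting rule of \cite{mitra} marks exactly the limit of validity (Theorem~\ref{noisy}a).
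\item For small $\lambda<0$, the normalized $l_1$ cost lies below the analytic continuation from $\lambda>0$ by an amount between $c|\lambda|^3$ and $C|\lambda|^3$ (Theorem~\ref{noisy}b). The $l_2$ cost has no singularity at $\lambda=0$.
\item Without noise, the limit $\lambda\to0+$ selects $\tau_2$. The limit $\lambda\to0-$ selects a threshold strictly between $\tau_1$ and $\tau_2$. Its distance from $\tau_1$ is of order $\mu_c-\mu$, whereas $\tau_2-\tau_1$ is of order $\sqrt{\mu_c-\mu}$ (Theorem~\ref{clean}).
\item The same cubic law holds for the capacity of the spherical perceptron with negative margin (Corollary~\ref{perc}).
\end{enumerate}
We determine exponents but not prefactors. We do not prove that the cost converges for $\lambda<0$, and we do not compute the generalization error there.

\section{Model: MiSpaR with a Penalty of Either Sign}

\subsection{Generative Model}
We use the model of \cite{mitra}. The data are $y=X^{gen}\beta+\text{noise}$. The $m\times n$ matrix $X^{gen}$ has $N(0,1/n)$ entries, the $\beta_j$ have law $(1-\rho)\delta_0+\rho N(0,1)$ with $\rho>0$, and the noise has $N(0,\sigma^2)$ entries, all independent. The fit uses an $m\times p$ matrix $X$. It consists of the first $p$ columns of $X^{gen}$ if $p\le n$, and of $X^{gen}$ with $p-n$ further independent columns otherwise. Put
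\[
\sigma_{eff}^2=\sigma^2+\rho(1-\mu\alpha)_+,\qquad \rho_{eff}=\rho/\max(1,\mu\alpha).
\]
Throughout, $\mu>1$. ``With high probability'' (w.h.p.) refers to $m\to\infty$ with all other parameters fixed. The Euclidean norm is $|\cdot|$.

\subsection{Inference Model}
For a penalty $V$, let $N(\hat y)=\min\{V(b):Xb=\hat y\}$ be the cost of interpolating $\hat y$. Define $\Phi$ by
\begin{equation}\label{cost}
m\lambda\,\Phi(\lambda)=\min_{\hat y}\Big\{\tfrac12|y-\hat y|^2+\lambda N(\hat y)\Big\},\qquad \Phi(0)=N(y)/m .
\end{equation}
The estimate $\hat\beta$ is the least penalty interpolant of the optimal $\hat y$. For $\lambda>0$ this is ordinary penalized regression, but the definition also makes sense for $\lambda<0$. We write $\Phi_2$ for $V(b)=|b|^2/2$ and $\Phi_1$ for $V(b)=|b|_1$.

\section{Cost Curves}

\subsection{$l_2$ Cost Curves: Formulae}
Here $N(\hat y)=\frac12\hat y^T(XX^T)^{-1}\hat y$. As long as $XX^T+\lambda$ is positive definite,
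\[
\hat\beta=X^T(XX^T+\lambda)^{-1}y,\qquad \Phi_2(\lambda)=\frac1{2m}\,y^T(XX^T+\lambda)^{-1}y .
\]
Thus \eqref{cost} reproduces negative ridge regression. The least eigenvalue of $XX^T$ tends to $\alpha(\sqrt\mu-1)^2>0$. Hence $\Phi_2$ is w.h.p.\ analytic and bounded in a fixed complex disc around zero, and its limit is analytic there.

\subsection{$l_1$ Cost Curves: Formulae}
By linear programming duality, $N(\hat y)=\max_{v\in\mathcal D}\hat y\cdot v$, where $\mathcal D=\{v:|X^Tv|_\infty\le1\}$. Exchange the two optimizations in \eqref{cost}. For $\lambda>0$ this is the minimax theorem, and for $\lambda<0$ both are minimizations. For either sign,
\begin{equation}\label{dual}
\Phi_1(\lambda)=\frac1m\max_{v\in\mathcal D}\Big\{y\cdot v-\frac\lambda2|v|^2\Big\},\qquad y-\hat y=\lambda v .
\end{equation}
Below, $g$ is standard normal and $S_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$.

\subsubsection{{\it Noisy case}: $\sigma_{eff}>0$}
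Let $t=1/\sigma_\xi$, and let $\beta_0\sim(1-\rho_{eff})\delta_0+\rho_{eff}N(0,1)$ be independent of $g$. Set
\[
H=\frac{\sigma_{eff}^2t^2}{\alpha}+\mu E\big(S_\tau(t\beta_0+g)-t\beta_0\big)^2,\qquad
K=\mu\hat\rho=\mu \Pr(|t\beta_0+g|>\tau).
\]
The cavity equations of \cite{mitra} are $H=1$ and Eq.~\eqref{cal}. Define $\tau_{min}$ by $\mu ES_{\tau_{min}}(g)^2=1$. We check in Section~\ref{deriv} that $H=1$ determines $t>0$ for each $\tau>\tau_{min}$, and that along this curve $K$ has negative derivative and crosses $1$ at a point $\tau_0$. Eq.~\eqref{cal} therefore has an analytic solution $\tau_\lambda$ near $\tau_0$ for small $\lambda$ of either sign. Along the curve put
\[
F(\tau)=\frac1t\Big(\mu E|S_\tau(t\beta_0+g)|+\frac{1-K}{\tau}\Big),\qquad
\Phi_{cav}(\lambda)=F(\tau_\lambda)-\frac{\lambda}{2\alpha\tau_\lambda^2}.
\]
These are the cavity predictions for
\[
F_m(\tau)=\frac1m\max\{y\cdot v:\ v\in\mathcal D,\ |v|=\sqrt n/\tau\}\qquad(\max\emptyset=-\infty)
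\]
and for $\Phi_1(\lambda)$, respectively.

\begin{theorem}\label{noisy}
Let $\mu>1$ and $\sigma_{eff}>0$.

(a) Let $\tau>\tau_{min}$. If $\mu\hat\rho\le1$, then $F_m(\tau)\to F(\tau)$ in probability. If $\mu\hat\rho>1$, then w.h.p.\ $F_m(\tau)\le F(\tau)-c(\mu\hat\rho-1)^3$, with $c>0$ uniform over compact subsets of $(\tau_{min},\infty)$.

(b) There are $\lambda_0,c,C>0$ such that $\Phi_1(\lambda)\to\Phi_{cav}(\lambda)$ in probability for $0\le\lambda<\lambda_0$, while for each $-\lambda_0<\lambda<0$, w.h.p.
\[
c|\lambda|^3\ \le\ \Phi_{cav}(\lambda)-\Phi_1(\lambda)\ \le\ C|\lambda|^3 .
\]
\end{theorem}

The convergence statements belong to the known convex theory and are included for comparison. Since $\Phi_{cav}$ is analytic, (b) says that any limit of $\Phi_1$ has a Taylor expansion at $\lambda=0$ to second order, but not to third order.

\subsubsection{{\it Noise-free case}: $\sigma=0$, $\mu\alpha\ge1$}
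The functions in the cavity equations are now
\begin{equation}\label{HK}
H(\tau)=\frac\rho\alpha(1+\tau^2)+\Big(\mu-\frac\rho\alpha\Big)ES_\tau(g)^2,\qquad
K(\tau)=\frac\rho\alpha+\Big(\mu-\frac\rho\alpha\Big)\Pr(|g|>\tau).
\end{equation}
They are $\mu F_2$ and $\mu F_1$ in the notation of \cite{mitra}. The critical overparametrization $\mu_c$ is defined by $\min_\tau H=1$. For $1<\mu<\mu_c$, the equation $H=1$ has the two roots $0<\tau_1<\tau_2$.

A dual certificate is a vector $v\in\mathcal D$ with $(X^Tv)_j=\operatorname{sign}\beta_j$ on the support of $\beta$. When certificates exist, they are the maximizers of $y\cdot v$ over $\mathcal D$. Let $\sqrt n/\tau^+$ and $\sqrt n/\tau^-$ be their smallest and largest lengths. By \eqref{dual},
\[
\Phi_1'(0\pm)=-\frac1{2\alpha(\tau^\pm)^2}.
\]
These two lengths are also the fastest rates at which a small perturbation of $y$ can decrease and increase the $l_1$ norm of the interpolant.

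\begin{theorem}\label{clean}
Fix $\rho<\alpha$, and fix $\mu_0\ge1/\alpha$ with $1<\mu_0<\mu_c$. There are $c,C>0$ such that the following holds for every $\mu\in[\mu_0,\mu_c)$. Certificates exist w.h.p., $\tau^+\to\tau_2$ in probability, and w.h.p.
\[
c(\mu_c-\mu)\ \le\ \tau^--\tau_1\ \le\ C(\mu_c-\mu).
\]
Moreover $c\sqrt{\mu_c-\mu}\le\tau_2-\tau_1\le C\sqrt{\mu_c-\mu}$, and $\tau^-$ is w.h.p.\ below a constant that is smaller than $\tau_2$.
\end{theorem}

Thus $\Phi_1$ has a corner at $\lambda=0$. The discarded root never gives the correct slope on the left. It does give the size of the corner to leading order as $\mu\to\mu_c$.

\subsubsection{General interval constraints}
Let $G$ be a $P\times m$ matrix of independent standard normals. Row $j$ carries a deterministic weight $x_j\in\R$ and a closed interval $I_j$ from a fixed finite list. Points, half-lines and $\R$ are allowed. Assume that $m^{-1}\sum_j\delta_{(I_j,x_j)}$ converges to a finite measure $\nu$, weakly and with convergence of the second moment of $x$. Call $v\in\R^m$ {\it feasible} if $(Gv)_j\in I_j$ for all $j$.

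For vectors, write $\langle w,w'\rangle=m^{-1}w\cdot w'$ and $\|w\|=|w|/\sqrt m$. For functions of $(I,x)$ and of normal variables, write $\E f=\int Ef\,d\nu$, $\langle f,f'\rangle=\E ff'$ and $\|f\|^2=\E f^2$. Let $\Pi(g)$ be the point of $I$ nearest to $x+g$, and put
\[
U(g)=g-\Pi(g),\qquad S(g)=U(g)+x,\qquad \Gamma(q)=\E\,U(g)U(g'),
\]
where $g,g'$ are standard normal with correlation $q$. Note that $U'(g)=1\{x+g\notin I\}$ almost everywhere. Define
\[
H=\E U^2=\Gamma(1),\qquad K=\E U'=\Gamma'(1),\qquad \ell=\E\,x\Pi .
\]
When $H=1$, the cavity prediction is that the unit sphere is just on the verge of containing a feasible $v$ with $\langle x,Gv\rangle\ge\ell$, and that this $v$ has $Km$ active constraints.

We use the following regularity condition, with a constant $B\ge1$:
\begin{equation}\label{reg}
\E1\le B,\qquad \Gamma(0)\ge 1/B,\qquad K-\Gamma'(q)\ge\sqrt{1-q}/B\quad(0\le q\le1).
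\end{equation}
We show below that the last inequality holds for some $B$ whenever a positive mass of the intervals has both an interior and a finite endpoint.

\begin{proposition}\label{con}
Suppose that $\Gamma(0)>0$, that $K>0$, and that the one-point intervals have mass less than $1$. Suppose that $\Gamma$ has a fixed point in $[0,1]$, and let $q_*$ be the smallest. For every $\theta>0$ there is w.h.p.\ a vector $v$ with
\[
\big||v|^2-q_*\big|\le\theta,\qquad \langle x,Gv\rangle\ge\ell-\theta,\qquad \max_j\operatorname{dist}((Gv)_j,I_j)\le\theta .
\]
If $\Gamma(q)<q$ for some $q\in[0,1]$, then $v$ can be taken feasible.
\end{proposition}

\begin{theorem}\label{obs}
For each $B$ there is $\eps>0$ with the following property. Suppose that \eqref{reg} holds, that $K=1+\delta>1$, and that $1-\eps\delta^3\le H\le1$. Then w.h.p.\ there is no feasible unit vector $v$ with $\langle x,Gv\rangle\ge\ell-\eps\delta^3$.
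\end{theorem}

\begin{corollary}\label{perc}
Let $P/m\to r$, and let $r_G(\kappa)=1/E(\kappa-g)_+^2$ be Gardner's capacity. For each $\kappa_0>0$ there are $c,C>0$ such that the following holds for $-\kappa_0\le\kappa<0$. A unit vector with $\min_j(Gv)_j\ge\kappa$ exists w.h.p.\ if $r\le r_G(\kappa)-C|\kappa|^3$, and w.h.p.\ does not exist if $r\ge r_G(\kappa)-c|\kappa|^3$.
\end{corollary}

\subsection{General Interval Constraints: Derivation}
We first build a nearly feasible vector of squared length $q_*$ by revealing $G$ in finitely many directions. To prove Theorem~\ref{obs}, we then show that any solution has nearly the same squared length $q_*$ in the revealed directions. In the remaining directions, Gordon's comparison variable turns out to fluctuate too little for a solution to exist.

Constants $c,C>0$ depend only on $B$ unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. A function of $(I,x)$ and of normal variables is turned into a vector by evaluating it at $(I_j,x_j)$, with independent normal variables for each $j$. For continuous functions of at most quadratic growth, $m^{-1}\sum_jf_j\to\E f$ in probability. We use this law of large numbers without further comment.

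\subsubsection{The correlation function}
The Hermite expansion gives $\Gamma(q)=\sum_{k\ge0} c_kq^k$ with $c_k\ge0$, and $\Gamma'(q)=\E U'(g)U'(g')$. Hence
\[
K-\Gamma'(q)=\E\,1\{x+g\notin I,\ x+g'\in I\}.
\]
For $q\ge0$, write $g,g'=\sqrt{(1+q)/2}\,\gamma_1\pm\sqrt{(1-q)/2}\,\gamma_2$ with independent normals $\gamma_1,\gamma_2$. Suppose $I$ has an interior and a finite endpoint. For $\gamma_2$ in a suitable fixed interval, the event above holds for all $\gamma_1$ in an interval of length of order $\sqrt{1-q}$ lying in a bounded set. This proves the remark after \eqref{reg}, locally uniformly in the endpoints and weights.

Let $D=\operatorname{dist}(x+g,\partial I)$. Given $\gamma_2$, the variable $g$ has density at most $1$, so $\Pr(D\le|g-g'|\mid\gamma_2)\le4|g-g'|$. Also $|S(g')|-2|S(g)|\le(|g-g'|-D)_+$, as one checks separately for $x+g\in I$ and $x+g\notin I$. Therefore
\begin{equation}\label{kink}
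K-\Gamma'(q)\le C\sqrt{1-q},\qquad \big\|(|S(g')|-2|S(g)|)_+\big\|\le C(1-q)^{3/4}.
\end{equation}
Both bounds are trivial for $q<0$.

\begin{lemma}\label{gap}
Assume \eqref{reg} and $H=1$, and put $\Delta(q)=q-\Gamma(q)$. If $K\le1$, then $q_*=1$. If $K=1+\delta>1$, then $q_*\ge1/B$, $1-q_*\asymp\delta^2$, and
\begin{align*}
\Delta(q)&\ge c\delta\min(q-q_*,1-q)&&(q_*\le q\le1),\\
-\Delta(q)&\ge c\delta(q_*-q)&&(-1\le q\le q_*),\\
|\Delta'(q)|&\le\delta+C\sqrt{1-q},\qquad \Gamma'(q)\ge1/B&&(0\le q\le1).
\end{align*}
\end{lemma}
\begin{proof}
If $K\le1$, then $\Gamma'<1$ on $[0,1)$, so $q_*=1$. Otherwise, integrating \eqref{reg} and \eqref{kink} gives
\[
\delta u-Cu^{3/2}\le\Delta(1-u)\le\delta u-cu^{3/2}\qquad(0\le u\le1).
\]
On $[0,1]$ the function $\Delta$ is concave, and $\Delta(0)<0$. It follows that $1-q_*\asymp\delta^2$ and $\max_{[0,1]}\Delta\asymp\delta^3$. Concavity then gives the first two inequalities for $q\ge0$. For $q<0$, the power series gives $\Gamma(q)\ge c_0+q(1-c_0)$, so $-\Delta(q)\ge c_0\ge1/B$. This suffices since $\delta\le B$. The bound on $\Delta'$ follows from \eqref{kink}. Finally, $q_*\ge\Gamma(0)$, and $\Gamma'(q)\ge\Gamma'(0)=\int(EU')^2d\nu\ge K^2/B$.
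\end{proof}

\subsubsection{Revealing the matrix}
Set $q_0=0$ and $q_{k+1}=\Gamma(q_k)$. This sequence increases strictly to $q_*$, so $b_k=\sqrt{q_k-q_{k-1}}$ is positive and tends to zero. Let $g_1,g_2,\dots$ be independent standard normals. For a finite vector $a$ with $|a|\le1$, define
\[
U_a=E_g\,U\Big(\sum_ka_kg_k+\sqrt{1-|a|^2}\,g\Big),\qquad\text{so that}\qquad\|U_a\|^2=\Gamma(|a|^2).
\]
The functions $M_k=U_{(b_1,\dots,b_k)}$, $k\ge0$, form a martingale with $\|M_k\|^2=q_{k+1}$. With $M_{-1}=0$, the functions
\[
f_k=(M_{k-1}-M_{k-2})/b_k\qquad(k\ge1)
\]
are therefore orthonormal. Each $f_k$ is a Lipschitz function of $x,g_1,\dots,g_{k-1}$.

\begin{lemma}\label{reveal}
Fix $T$. One can construct a $\sigma$-field $\mathcal F$, together with $\mathcal F$-measurable orthonormal vectors $v_1,\dots,v_T\in\R^m$ and $\mathcal F$-measurable independent standard normal vectors $g_1,\dots,g_T\in\R^P$, such that:

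(i) $\|Gv_k-(g_k-f_k)\|\to0$ in probability for each $k\le T$;

(ii) given $\mathcal F$, the restriction of $G$ to $\{v_1,\dots,v_T\}^\perp$ is a standard Gaussian map into $\{f_1,\dots,f_T\}^\perp$.
\end{lemma}
\begin{proof}
Let $Q_k$ project onto $\{f_1,\dots,f_k\}^\perp$. Suppose that (ii) holds after $k-1$ steps, and call the restricted map $\tilde G$. The vector $f_k$ is already known. Let $u=Q_{k-1}f_k/|Q_{k-1}f_k|$, which is defined w.h.p. Reveal $h=\tilde G^Tu$, set $v_k=-h/|h|$, and reveal
\[
Gv_k=-|h|u+Q_k\tilde Gv_k .
\]
The map $Q_k\tilde G$ is independent of $h$. So the last term is standard normal in the range of $Q_k$, and we complete it to $g_k$ with $k$ independent normal coordinates. On vectors orthogonal to $v_k$ we have $\tilde G=Q_k\tilde G$, and this restriction is independent of what was revealed. This proves (ii). For (i), use $|h|/\sqrt m\to1$, $\langle f_i,f_k\rangle\to1\{i=k\}$ and $\|g_k-Q_kg_k\|\to0$.
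\end{proof}

\subsubsection{Proof of Proposition~\ref{con}}
Take $v=\sum_{k\le T}b_kv_k$, so that $|v|^2=q_T$. The function $W=\sum_{k\le T}b_kg_k-M_T$ is a conditional mean of $\Pi$. Hence $W\in I$ and $\E xW=\ell$. By Lemma~\ref{reveal},
\[
\|Gv-W\|\to\|M_T-M_{T-1}\|=b_{T+1}.
\]
It remains to turn this into a bound on every coordinate.

Let $J$ index the one-point intervals. W.h.p., with $C'$ depending only on $\nu$,
\begin{equation}\label{kashin}
\sqrt m\,|u|\le C'\big(|G^Tu|+|u_{J^c}|_1\big)\qquad\text{for all }u\in\R^P .
\end{equation}
Indeed, a standard Gaussian matrix $A$ with $d$ rows and $O(d)$ columns w.h.p.\ satisfies $\sqrt d\,|u|\le C'(|Au|+|u|_1)$ for all $u$. This is the robust null space property at sparsity proportional to $d$ \cite[Theorems 6.13 and 9.27]{fr}. Apply it to the rows of $G$ in $J^c$, projected off the span of the rows in $J$. This bounds $|u_{J^c}|$. The rows in $J$ have least singular value of order $\sqrt m$, and $G$ has norm $O(\sqrt m)$, which then bounds $|u_J|$.

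By separation, \eqref{kashin} says that every $z\in\R^P$ can be written as $Gv'+z'$ with $|v'|,|z'|_\infty\le C'\|z\|$ and $z'_J=0$. Apply this to $z=Gv-W$. Then $G(v-v')=W+z'$. For large $T$, the vector $v-v'$ has the stated properties and meets the one-point constraints exactly.

If $\Gamma(q)<q$ somewhere, then $\Gamma(q)-q$ changes sign at $q_*$ by convexity. Move the finite endpoints of all intervals with an interior inwards by $\theta'$. This changes $U$ and $\Pi$ by at most $\theta'$, so the changes in $q_*$ and $\ell$ tend to zero with $\theta'$. The first part, applied to the smaller intervals with tolerance below $\theta'$, gives a feasible vector. \qed

\subsubsection{Gordon's inequality}
Let $\tilde G$ be a standard Gaussian map from a space of dimension at most $m$, and let $\mathcal A$ be a closed subset of the target space. Let $g$ (in the target space), $h\in\R^m$ and $\gamma\in\R$ be independent standard normals. For $\zeta\ge0$,
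\begin{equation}\label{gordon}
\Pr\big(\tilde G\xi\in\mathcal A\text{ for some }|\xi|=1\big)\,\Pr(\gamma\le-\zeta\sqrt m)
\le\Pr\Big(\inf_{z\in\mathcal A}\|g-z\|\le\|h\|-\zeta\Big).
\end{equation}
This follows from Gordon's comparison theorem \cite{gordon}. For compact $\mathcal A$ and unit vectors $\xi,u$, that theorem says that
\[
\min_{\xi,\,z\in\mathcal A}\max_u\,[u\cdot(\tilde G\xi-z)+\gamma]\quad\text{stochastically dominates}\quad\min_{\xi,\,z\in\mathcal A}\max_u\,[u\cdot(g-z)+h\cdot\xi].
\]
Closed sets follow by exhaustion.

Define $L(g)=\min_{w\in I}[(g-w)^2-2xw]$. The minimizer is $\Pi(g)$, so $L'=2U$ and $\E L=H-2\ell$. For any $g\in\R^P$ and $w\in\prod_jI_j$,
\begin{equation}\label{lag}
\|g-w\|^2\ge\frac1m\sum_jL_j(g_j)+2\langle x,w\rangle .
\end{equation}
Taking $\zeta=0$ in \eqref{gordon} gives the usual bound:
\begin{equation}\label{plain}
H+2(\ell'-\ell)>1\ \Longrightarrow\ \text{w.h.p.\ no feasible unit $v$ has }\langle x,Gv\rangle\ge\ell' .
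\end{equation}

\subsubsection{Proof of Theorem~\ref{obs}}
We may assume $H=1$. To see this, append $m$ independent rows with $I=\R$ and $x=\sqrt{1-H}$. They add $1-H$ to $\Gamma$ and to $\ell$. For a unit vector chosen from the original rows alone, they add $o(1)$ to $\langle x,Gv\rangle$. So the general case follows from the case $H=1$ with $B+1$ and $2\eps$ in place of $B$ and $\eps$.

Put $\eta=\eps\delta^3$ and $\mathcal K=\{w\in\prod_jI_j:\langle x,w\rangle\ge\ell-\eta\}$. Fix $T$ with $b_T\le\eta$, apply Lemma~\ref{reveal}, and write $Q=Q_T$. For $a$ in the closed unit ball of $\R^T$ and $\theta>0$, set
\[
s=\sqrt{1-|a|^2},\qquad\bar g=\sum_ka_kg_k,\qquad\Lambda=\sum_ka_kf_k,
\]
\[
\mathcal A_\theta=\{z\in\operatorname{range}Q:\ \|\bar g-\Lambda+sz-w\|\le\theta\text{ for some }w\in\mathcal K\}.
\]
Let $\pi_\theta$ be the probability, given $\mathcal F$, that $G\xi\in\mathcal A_\theta$ for some unit $\xi\perp v_1,\dots,v_T$.

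It suffices to find, for each $a$, some $\theta>0$ with $\pi_\theta\to0$ in probability. Indeed, write a unit vector as $v=\sum a'_kv_k+s'\xi$. By Lemma~\ref{reveal}(i) and the bound $O(\sqrt m)$ on the norm of $G$, the condition $Gv\in\mathcal K$ w.h.p.\ forces $G\xi\in\mathcal A_\theta$ whenever $a'$ lies in a fixed neighbourhood of $a$. Finitely many such neighbourhoods cover the ball.

Call $a$ {\it central} if it satisfies the deterministic inequalities
\begin{equation}\label{central}
\big||a|^2-q_*\big|\le C_0\sqrt\eps\,\delta^2,\qquad \E(U_a-\Lambda)^2\le C_0\sqrt\eps\,\delta^3 .
\end{equation}
The constant $C_0=C_0(B)$ is fixed in Case 1. In both cases $g\in\R^P$ is a fresh standard normal vector and $\hat g=\bar g+sg$. Terms $o(1)$ vanish in probability as $m\to\infty$ and then $\theta\to0$, uniformly over the vectors $z,w$ considered.

\medskip\noindent{\bf Case 1: $a$ is not central.}

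Suppose that $\pi_\theta\not\to0$ for every $\theta$. We show that \eqref{central} follows. Apply \eqref{gordon} with $\zeta=0$. Along a subsequence, with probability bounded below, there is $z\in\mathcal A_\theta$ with $\|Qg-z\|\le1+\theta$. Work on this event. Let $w\in\mathcal K$ correspond to $z$, and put $e=\Pi(\hat g)-w$. Then
\[
U(\hat g)+e=\hat g-w=\Lambda+s(Qg-z)+o(1)
\]
in the norm $\|\cdot\|$. Since $Qg-z$ is orthogonal to the $f_k$,
\begin{equation}\label{proj}
\langle U(\hat g)+e,f_k\rangle=a_k+o(1),\qquad\|U(\hat g)+e\|^2\le1+o(1).
\end{equation}
We have $\|U(\hat g)\|^2\to1$ and $U=S-x$. Also $S(\hat g)_je_j\ge0$ for every $j$, because $w_j\in I_j$. Expanding the square in \eqref{proj} gives
\[
\|e\|^2+2\langle|S(\hat g)|,|e|\rangle\le2\langle x,e\rangle+o(1)\le2\eta+o(1),
\]
with absolute values taken coordinatewise. In particular $|\langle x,e\rangle|\le\eta+o(1)$.

For fixed $a'$ in the unit ball, use $|U_{a'}+x|\le2|S(\hat g)|+(|U_{a'}+x|-2|S(\hat g)|)_+$. By Jensen's inequality and \eqref{kink}, the last term has norm at most $C(1-a\cdot a')^{3/4}+o(1)$. Hence
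\begin{equation}\label{err}
|\langle U_{a'},e\rangle|\le C\mathcal E(a\cdot a')+o(1),\qquad\mathcal E(q)=\eta+\sqrt\eta\,(1-q)^{3/4}.
\end{equation}
Since $1-q_*\asymp\delta^2$,
\begin{equation}\label{err2}
\mathcal E(q)\le C\sqrt\eps\,\delta(1-q)\qquad\text{for }q\le(1+q_*)/2 .
\end{equation}

We first bound $|a|$ from below. Take $a'=(b_1,\dots,b_{T-1},0)$ and $q=a\cdot a'$. Then $U_{a'}=\sum_{k\le T}b_kf_k$ and $\langle U(\hat g),U_{a'}\rangle\to\Gamma(q)$. By \eqref{proj}, \eqref{err} and $b_T\le\eta$, we get $|\Delta(q)|\le C\mathcal E(q)$. No $o(1)$ is needed here, since both sides are deterministic and independent of $\theta$. If $q<q_*$, Lemma~\ref{gap} and \eqref{err2} give $q_*-q\le C\sqrt\eps\,(1-q)$. For small $\eps$ this implies $q_*-q\le C\sqrt\eps\,\delta^2$. In all cases, therefore,
\[
|a|^2\ge2q-|a'|^2\ge q_*-C\sqrt\eps\,\delta^2 .
\]

Next we bound $|a|$ from above. For $0\le k\le T$ take $a'=(a_1,\dots,a_k,0,\dots,0)$, and put $A_k=|a'|^2$ and $k'=\min(k+1,T)$. The function $U_{a'}$ is the conditional mean of $U(\hat g)$ given $g_1,\dots,g_k$, and these variables determine $f_1,\dots,f_{k'}$. So \eqref{proj} gives $\langle U_{a'}+e,f_i\rangle=a_i+o(1)$ for $i\le k'$. By Pythagoras' theorem and \eqref{err},
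\begin{equation}\label{pyth}
\Big\|U_{a'}+e-\sum_{i\le k'}a_if_i\Big\|^2\le\Gamma(A_k)-A_{k'}+C\mathcal E(A_k)+o(1).
\end{equation}
In particular $A_{k+1}\le\Gamma(A_k)+C\mathcal E(A_k)$ for $k<T$.

Let $\bar q=q_*+C_1\sqrt\eps\,\delta^2$, with $\eps$ so small that $\bar q\le(1+q_*)/2$. For $0\le A\le\bar q$, Lemma~\ref{gap} and \eqref{err2} give
\begin{align*}
\bar q-\Gamma(A)&=\Delta(\bar q)+\Gamma(\bar q)-\Gamma(A)\ge cC_1\sqrt\eps\,\delta^3+(\bar q-A)/B,\\
\mathcal E(A)&\le C\sqrt\eps\,\delta^3+C\sqrt\eps\,\delta(\bar q-A).
\end{align*}
Choose $C_1$ large and then $\eps$ small. Then $A_k\le\bar q$ implies $A_{k+1}\le\bar q$. Since $A_0=0$, we obtain $|a|^2\le\bar q$. This proves the first inequality in \eqref{central}.

It follows from Lemma~\ref{gap} that $|\Delta(|a|^2)|\le C\sqrt\eps\,\delta^3$. Eq.~\eqref{pyth} with $k=T$, together with $\|e\|^2\le2\eta+o(1)$, now proves the second inequality in \eqref{central}.

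\medskip\noindent{\bf Case 2: $a$ is central.}

For small $\eps$ we have $s\asymp\delta$ and $A:=|a|^2\ge c$. We will use \eqref{gordon} with $\zeta>0$. This requires the lower tail, given $\mathcal F$, of
\[
Z=\inf_{z\in\mathcal A_\theta}\|Qg-z\|.
\]
Define the following function of a scalar $g$, which has mean zero given the other variables:
\[
Y=s^{-2}\big[L(\bar g+sg)-E_gL(\bar g+sg)-2s\Lambda g\big].
\]
Consider the event $|g-Qg|^2\le2T$. It is independent of $Z$ given $\mathcal F$ and has probability at least $1/2$. On it $\langle\Lambda,g\rangle=o(1)$. If also $Z\le1$, there is $w\in\mathcal K$ with $\|\hat g-w\|^2\le A+s^2Z^2+o(1)$. Eq.~\eqref{lag} and $\E L=1-2\ell$ then give
\begin{equation}\label{ZY}
Z^2\ge1-\frac{2\eta}{s^2}+\frac1m\sum_jY_j-o(1).
\end{equation}
The error term is bounded by an $\mathcal F$-measurable quantity, uniformly over this event.

Write $Y=Y^0+2dg$ with $d=(U_a-\Lambda)/s$. By \eqref{central}, $\E d^2\le C\sqrt\eps\,\delta$. The function $Y^0$ is convex in $g$, with
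\[
(Y^0)'=\frac2s\big(U(\bar g+sg)-U_a\big),\qquad E_gY^0=E_g(Y^0)'=0,\qquad (Y^0)''\in\{0,2\}.
\]
Recall that $\operatorname{Var}f(g)=\int_0^1Ef'(g)f'(g')\,du$, where $g'$ has correlation $u$ with $g$. Hence
\begin{equation}\label{var}
\begin{split}
\E(Y^0)^2&=\frac4{s^2}\int_0^1\big[\Gamma(A+us^2)-\Gamma(A)\big]du\\
&=2-\frac4{s^2}\int_0^1\big[\Delta(A+us^2)-\Delta(A)\big]du\ \le\ 2-c\delta .
\end{split}
\end{equation}
The last step holds for small $\eps$. By Lemma~\ref{gap} and \eqref{central}, the average of $\Delta$ over $[A,1]$ is at least $c\delta^3$, while $|\Delta(A)|\le C\sqrt\eps\,\delta^3$. Eq.~\eqref{var} is the key point: the variance is smaller than that of a $\chi^2_m$ variable.

We must check that higher cumulants do not undo this gain. Put
\[
\chi=1\{x+\bar g\notin I\},\qquad Y^1=\chi(g^2-1),\qquad \varrho^2={\Pr}_g\big(s|g|\ge\operatorname{dist}(x+\bar g,\partial I)\big),\quad\varrho\ge0 .
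\]
Since $\bar g$ has bounded density, $\E\varrho^2\le\E\varrho\le C\delta$. Also $\E\chi\ge K-\E\varrho^2\ge1-C\delta$. The second derivatives of $Y^0$ and $Y^1$ agree outside an event of probability $\varrho^2$. Two applications of the Gaussian Poincar\'e inequality give $E_g(Y^0-Y^1)^2\le4\varrho^2$.

Both functions lie between $-C(1+|g|)$ and $C(1+g^2)$. Let $0\le\omega\le1$. By the mean value theorem and Cauchy--Schwarz, replacing $Y^0$ by $Y^1$ changes each of
\[
E_g\big[(Y^0)^ke^{-\omega Y^0}\big]\quad(0\le k\le3),\qquad E_g\big[ge^{-\omega Y^0}\big]
\]
by at most $C\varrho$. The terms with $k=0$ are at least $1$ by Jensen's inequality. So the third derivatives in $\omega$ of $\log E_ge^{-\omega Y^0}$ and $\log E_ge^{-\omega Y^1}$ differ by at most $C\varrho$. With $\psi(\omega)=\omega-\frac12\log(1+2\omega)$, Taylor's formula gives
\[
\log E_ge^{-\omega Y^0}\le\frac{\omega^2}2E_g(Y^0)^2+\chi\big(\psi(\omega)-\omega^2\big)+C\varrho\,\omega^3 .
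\]
Now tilt the law of $g$ by $e^{-\omega Y^0}$. The tilted mean is $O(\varrho)$, because $Y^1$ is even. The tilted law is $1$-strongly log-concave, hence sub-Gaussian with variance proxy $1$. The term $2dg$ therefore adds at most $C\omega|d|\varrho+2\omega^2d^2$ to the logarithm. Average these bounds, using \eqref{var} and $-C\omega^3\le\psi(\omega)-\omega^2\le0$:
\begin{equation}\label{mgf}
\E\log E_ge^{-\omega Y}\le\psi(\omega)-\delta\big(c\omega^2-C\omega^3-C\eps^{1/4}\big).
\end{equation}

Let $R(r)=\frac12(r^2-1)-\log r$ and $\omega_r=\frac12(r^{-2}-1)$, so that $\omega_r(r^2-1)+\psi(\omega_r)=-R(r)$. Fix $\zeta=\zeta(B)\in(0,1/4)$ so small that, for $r\in[1-\zeta,1]$, the cubic term in \eqref{mgf} at $\omega_r$ is at most half the quadratic term. Chernoff's bound applied to \eqref{ZY}, with $\eta/s^2\le C\eps\delta$, gives for such $r$
\[
\frac1m\log\Pr(Z\le r\mid\mathcal F)\le-R(r)-c\delta\omega_r^2+C\eps^{1/4}\delta+o(1).
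\]
Also $\Pr(\|h\|\ge r)\le e^{-mR(r)}$ for $r\ge1$. Split the range of $\|h\|$ into $[0,1]$, $[1+\zeta,\infty)$ and a fine finite partition of $[1,1+\zeta]$. Since $\Pr(\gamma\le-\zeta\sqrt m)=e^{-m\zeta^2/2+o(m)}$, Eq.~\eqref{gordon} yields
\[
\frac1m\log\pi_\theta\le-\min_{1-\zeta\le r\le1}\Big[R(r)+R(r+\zeta)-\frac{\zeta^2}2+c\delta\omega_r^2\Big]+C\eps^{1/4}\delta+o(1).
\]
With $u=r(r+\zeta)$ we have the identity
\[
R(r)+R(r+\zeta)-\zeta^2/2=u-1-\log u\ge0 .
\]
This vanishes only at $u=1$, where $r<1$ and $\omega_r>0$. By compactness and $\delta\le B$, the minimum above is at least $c'\delta$ with $c'=c'(B)>0$. Take $\eps$ small in terms of $B$, and then $\theta$ small. Then $\pi_\theta\to0$, which completes the proof. \qed

\subsubsection{Proof of Corollary~\ref{perc}}
Take $I=[\kappa,\infty)$, $x=0$ and total mass $r$. Then $H=r/r_G(\kappa)$, and Gaussian integration by parts gives $K-H=r|\kappa|E(\kappa-g)_+$. For $r$ between $r_G/2$ and $r_G$, condition \eqref{reg} holds and $K-H\asymp|\kappa|$, with constants depending only on $\kappa_0$. So Theorem~\ref{obs} applies at $r=r_G-c|\kappa|^3$ for small $c$. Larger $r$ only adds constraints.

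For existence, let $\kappa'=\kappa/(1+C_1\kappa^2)$ and $r=r_G(\kappa')$. For large $C_1$, Proposition~\ref{con} and Lemma~\ref{gap} give $v$ with $\min_j(Gv)_j\ge\kappa'$ and $1/|v|\le1+C_1\kappa^2$. Then $v/|v|$ has margin at least $\kappa$. Finally, $r_G(\kappa')\ge r_G(\kappa)-C|\kappa|^3$. \qed

\subsection{$l_1$ Cost Curves: Derivation}\label{deriv}
We condition on $\beta$, whose empirical law and second moment converge. Constants may now depend on the fixed parameters of each theorem.

\subsubsection{{\it Noisy case}: proof of Theorem~\ref{noisy}}
Represent the noise as the contribution of $n$ further unobserved columns, each with coefficient $\sigma$. This does not change the law of $(X,y)$. Let the rows of $G$ be all the columns, observed or not, multiplied by $\sqrt n$. Give each the weight $x_j=t\beta_j$, where $\beta_j$ is its coefficient. Take $I_j=[-\tau,\tau]$ for the $p$ observed columns and $I_j=\R$ for the others. The general definitions of $H$ and $K$ then agree with the cavity ones, and
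\[
t\tau F_m(\tau)=\max\{\langle x,Gv\rangle:\ v\text{ feasible},\ |v|=1\}.
\]
Since $\Gamma(0)\ge\sigma_{eff}^2t^2/\alpha$, condition \eqref{reg} holds locally uniformly in $\tau,t>0$.

\medskip\noindent{\bf The curve $H=1$.}
Let $\varphi$ be the normal density. Put
\[
A=\E\,x^21\{x+g\in I\}>0,\qquad D=\mu E[\varphi(\tau-t\beta_0)+\varphi(\tau+t\beta_0)]>0 .
\]
Differentiation gives
\[
t\,\partial_tH=2A,\qquad\partial_\tau H=-2(D-\tau K),\qquad\partial_\tau K=-D,\qquad t\,\partial_tK=\vartheta A,
\]
with $0\le\vartheta\le1$. The bounds on $\vartheta$ hold because
\[
0\le x[\varphi(\tau-x)-\varphi(\tau+x)]=x^2\Pr(|x+g|\le\tau)-xE\big[(x+g)1\{|x+g|\le\tau\}\big],
\]
and the subtracted term is nonnegative. As $t$ goes from $0$ to $\infty$, $H$ increases from $\mu ES_\tau(g)^2$ to $\infty$. So $H=1$ defines an analytic function $t(\tau)$ for $\tau>\tau_{min}$, and along it
\[
\frac{dK}{d\tau}=-(1-\vartheta)D-\vartheta\tau K<0 .
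\]
Integration by parts gives
\begin{equation}\label{stein}
K-H=\langle U,\Pi\rangle=\tau\E|S|-\ell .
\end{equation}
As $\tau\downarrow\tau_{min}$ we have $t\to0$ and $\ell/t\to0$, so $K>1$ near $\tau_{min}$. As $\tau\to\infty$, $t$ stays bounded and $K\to0$. This gives the point $\tau_0$. The function $\lambda(\tau)=\alpha\tau(1-K)/t$ has positive derivative there.

Eq.~\eqref{stein} also shows that $F=\ell/(t\tau)$. The partial derivatives of $\E L$ in $t$ and $\tau$ are $-2\ell/t$ and $-2\E|S|$. Differentiating $\E L=1-2t\tau F$ along the curve gives $(\tau F)'=\E|S|/t$, that is,
\begin{equation}\label{Fp}
F'(\tau)=-\frac{\lambda(\tau)}{\alpha\tau^3}.
\end{equation}
Thus $F$ rises from $0$ to a unique nondegenerate maximum at $\tau_0$, and then decreases.

\medskip\noindent{\bf Part (a).}
Eq.~\eqref{plain} and Theorem~\ref{obs} give, for each $\tau>\tau_{min}$,
\begin{equation}\label{up}
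F_m(\tau)\le F(\tau)-c(K-1)_+^3+o(1),
\end{equation}
with $c$ locally uniform. Now let $K(\tau)\le1$, and apply Proposition~\ref{con} at $\tau'$ slightly below $\tau$. By Lemma~\ref{gap}, $1-q_*=O((\tau-\tau')^2)$, so $\tau'/\sqrt{q_*}<\tau$. For small $\theta$ the normalized vector is therefore feasible at level $\tau$. Letting $\tau'\uparrow\tau$ gives $F_m(\tau)\ge F(\tau)-o(1)$.

\medskip\noindent{\bf Part (b).}
Apply Proposition~\ref{con} at $\tau_\lambda$, and multiply its vector by $\sqrt n/(\tau_\lambda+\theta)$ to obtain a point of $\mathcal D$. Letting $\theta\to0$ in \eqref{dual} gives
\[
\Phi_1(\lambda)\ge\Phi_{cav}(\lambda)+\frac{\lambda(1-q_*)}{2\alpha\tau_\lambda^2}-o(1).
\]
For $\lambda\ge0$ we have $q_*=1$. For small $\lambda<0$ we have $K-1\asymp|\lambda|$, so $1-q_*\le C\lambda^2$. This proves the lower bounds on $\Phi_1$.

For the upper bounds, write $\Phi_1(\lambda)=\sup_\tau[F_m(\tau)-\lambda/(2\alpha\tau^2)]$. The function $\tau F_m(\tau)$ is nondecreasing and w.h.p.\ bounded above by a constant. Since $\mu>1$, the least singular value of $X$ is w.h.p.\ bounded below, so $F_m=-\infty$ below some fixed positive $\tau$. Recall also that $\tau F(\tau)\to0$ as $\tau\downarrow\tau_{min}$. Hence w.h.p.\ $F_m\le F(\tau_0)/2$ outside a fixed compact interval in $(\tau_{min},\infty)$. For small $|\lambda|$ only this interval matters. On it \eqref{up} holds uniformly, by monotonicity and a finite grid.

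By \eqref{Fp}, for small $|\lambda|$ and all $\tau$ in this interval,
\[
F(\tau)-\frac{\lambda}{2\alpha\tau^2}\le\Phi_{cav}(\lambda)-c(\tau-\tau_\lambda)^2 .
\]
Consequently
\[
\Phi_1(\lambda)\le\Phi_{cav}(\lambda)-c\inf_\tau\big[(\tau-\tau_\lambda)^2+(\tau_0-\tau)_+^3\big]+o(1).
\]
For $\lambda\ge0$ this proves convergence. For $\lambda<0$ we have $\tau_0-\tau_\lambda\asymp|\lambda|$. At least one of $\tau-\tau_\lambda$ and $\tau_0-\tau$ is at least half of this, so the infimum is at least $c|\lambda|^3$. \qed

\subsubsection{{\it Noise-free case}: proof of Theorem~\ref{clean}}
Take $G=\sqrt nX^T$ and $x=0$. Let $I_j=\{\tau\operatorname{sign}\beta_j\}$ on the support of $\beta$, and $I_j=[-\tau,\tau]$ elsewhere. Then $v$ is feasible exactly when $\sqrt n\,v/\tau$ is a certificate. The functions $H,K$ are those in \eqref{HK}. The one-point intervals have mass $\rho/\alpha<1$, and $\Gamma(0)=\rho\tau^2/\alpha$. Direct calculation gives
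\[
H(0)=\mu,\qquad\tau H'=2(H-K),\qquad H''=2K\in[2\rho/\alpha,2\mu],\qquad\partial_\mu H=ES_\tau(g)^2 .
\]
For $\mu_0\le\mu<\mu_c$ the roots therefore stay in a compact subset of $(0,\infty)$, on which \eqref{reg} holds uniformly. Moreover $1-\min H\asymp\mu_c-\mu$, and so
\[
\tau_2-\tau_1\asymp\sqrt{\mu_c-\mu},\qquad\delta:=K(\tau_1)-1=-\tfrac12\tau_1H'(\tau_1)\asymp\sqrt{\mu_c-\mu}.
\]

Apply Proposition~\ref{con} and Lemma~\ref{gap} at $\tau_1$. Certificates exist w.h.p., and
\[
\tau^-\le\tau_*+o(1),\qquad\tau_*:=\tau_1/\sqrt{q_*}\le\tau_1+C\delta^2 .
\]
We claim that $\tau_*<\tau_2$. With $\Pi$ taken at level $\tau_1$, consider
\[
W=q_*^{-1/2}E_{g'}\Pi\big(\sqrt{q_*}\,g+\sqrt{1-q_*}\,g'\big),
\]
where $g'$ is independent of $g$. This function satisfies the constraints at level $\tau_*$, and $\|g-W\|^2=\Gamma(q_*)/q_*=1$. Off the support it lies strictly inside $[-\tau_*,\tau_*]$, so it differs from the nearest point to $g$ with positive probability. Hence $H(\tau_*)<1$, which proves the claim.

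For $\tau\in(\tau_1,\tau_2)$ we have $\Gamma(1)<1$, and Proposition~\ref{con} gives $\tau^+\ge\tau$ w.h.p. The certificates form a convex set, so every $\tau\in[\tau^-,\tau^+]$ admits a feasible unit vector. By \eqref{plain}, a fixed $\tau>\tau_2$ w.h.p.\ admits none. Since $\tau^-<\tau_2$ w.h.p., it follows that $\tau^+\to\tau_2$.

Finally take $\tau=\tau_1+c_1\delta^2$ with $c_1$ small. Then $\tau<\tau_2$, $K(\tau)\ge1+\delta/2$ and $1-Cc_1\delta^3\le H(\tau)\le1$. By Theorem~\ref{obs}, this $\tau$ w.h.p.\ admits no feasible unit vector. It lies below $\tau^+$, so it lies below $\tau^-$. As $\delta^2\asymp\mu_c-\mu$, the proof is complete. \qed

\end{document}
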